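# On the largest deviation from normality after a group sequential trial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from normal the standardized sample mean can be after a group sequential trial with normal outcomes and $L$ interim analyses. At a given value of the mean, the supremum of the total variation distance over all stopping rules equals $L/(L+1)^{1+1/L}$, whatever the timing of the analyses. This rests on an inequality of Šidák type for arbitrary Borel sets. If a single rule has to destroy normality at every value of the mean, the timing becomes decisive. For equal groups a cube root law holds: the attainable $\chi^2$ divergence drops from order $L$ to exact order $L^{1/3}$.

## 1. Introduction

The following objects are used in all sections:

- a known parameter $\sigma>0$ and an unknown parameter $\mu\in\mathbb R$,
- observations $X_1,X_2,\ldots$, which under $\mathbb P_\mu$ are independent with law $N(\mu,\sigma^2)$,
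- an integer $L\ge1$ and a *schedule* of integers $0<m_1<\cdots<m_{L+1}$,
- a standard normal random variable $\xi$, with density $\phi$.

We write $K_m=X_1+\cdots+X_m$ and
$$\widehat\mu_m=\frac{K_m}{m},\qquad Z_m=\frac{\sqrt m}{\sigma}(\widehat\mu_m-\mu),\qquad s_i=\frac{\sigma}{\sqrt{m_i}}.$$
By a *stopping rule* we mean a random sample size $N$ with two properties:

- its values lie in $\{m_1,\ldots,m_{L+1}\}$,
- $1_{\{N=m_i\}}=\tau_i(X_1,\ldots,X_{m_i},U)$ for Borel maps $\tau_i$, where $U$ is uniform on $[0,1]$ and independent of the observations.

This describes a group sequential trial with interim analyses at $m_1,\ldots,m_L$ and possibly randomized decisions. Naive inference treats $Z_N$ as standard normal. Its error is measured by the total variation distance
$$D_N(\mu)=\sup_{A\text{ Borel}}\big|\mathbb P_\mu[Z_N\in A]-\mathbb P[\xi\in A]\big|.$$

Berckmoes, Ivanova and Molenberghs [BIM20] take $m_i=k_in$, with fixed integers $k_i$, and rules given by
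$$\mathbb P[N=m_i\mid X_1,\ldots,X_{m_i}]=\psi\big(K_{m_i}/m_i^\gamma\big)\prod_{j<i}(1-\psi)\big(K_{m_j}/m_j^\gamma\big),\qquad i\le L,\tag{1}$$
where $\psi:\mathbb R\to[0,1]$ is Borel and $\gamma\ge0$. They prove that $D_N(\mu)\to0$ as $n\to\infty$ if $\psi$ has suitable limits and $(\gamma,\mu)\ne(1/2,0)$. They also give two counterexamples. In one of them, which goes back to [BM16], the Kolmogorov distance equals $1/8$.

The upper bounds on $D_N(\mu)$ in [BIM18] and [BIM20] depend on the rule, and in both counterexamples asymptotic normality fails at just one value of $\mu$. We therefore ask how large $D_N(\mu)$ can be, first at a given $\mu$, and then at all $\mu$ simultaneously.

At a given $\mu$, the answer does not depend on the schedule:
$$\sup_N D_N(\mu)=d_L:=\frac{L}{(L+1)^{1+1/L}}.$$
Thus $d_1=1/4$, $d_2\approx0.385$, $d_3\approx0.472$, and $1-d_L\sim(\log L)/L$.

The simultaneous quantity $D^*=\sup_N\inf_\mu D_N(\mu)$ depends strongly on the schedule:

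- (A) for clustered analyses, $m_i=n+i$, we have $D^*\to d_L$ as $n\to\infty$,
- (B) for equal groups, $m_i=in$, we have $1-D^*=L^{-1/3+o(1)}$ as $L\to\infty$,
- (C) if the sample size at least doubles between analyses, then $1-D^*\ge1/26$ for every $L$.

In case (B), the largest $\chi^2$ divergence attainable at all $\mu$ has exact order $L^{1/3}$, and the largest Kullback–Leibler divergence is $\frac13\log L+O(1)$.

The value $d_L$ comes from the inequality
$$\mathbb P_\mu[Z_{m_1}\in A,\ldots,Z_{m_{L+1}}\in A]\ge\mathbb P[\xi\in A]^{L+1},\tag{2}$$
which we prove for every Borel set and every schedule. Several special cases are classical. For half-lines, (2) is Slepian's inequality [S62], and for symmetric intervals it is Šidák's [Š67]. For $L=1$ it is a standard property of conditionally i.i.d. variables, see [Š73]. If the $m_i$ form a geometric progression, it follows from the case $L=1$ and the inequality of [MS59] and [BR65]. For inhomogeneous Markov chains, upper bounds on such staying probabilities are given in [MOR06]. Much weaker lower bounds, for a wide class of product spaces, are given in [HHM18]. We have not found (2) itself in the literature. Our proof uses Jensen's inequality in the manner of the logarithmic calculus of Li and Szegedy [LS11].

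For (B) and (C) we average over $\mu$. Such averaging is familiar from Woodroofe's very weak expansions [W86], where errors of opposite sign cancel. Here the distance itself is averaged, so nothing cancels. We adapt the energy method with which Kaufman [K68] studied projections of planar sets.

Section 2 collects preliminaries, and section 3 contains the two inequalities behind the upper bounds. In section 4 we construct the rule needed for (B). The main results are stated and proved in section 5. Section 6 gives examples, among them (A) and (C), and section 7 concludes.

## 2. Preliminaries

The first lemma is the usual consequence of sufficiency. For rules such as (1), it is contained in the density formulas of [BIM18], section 3.

**Lemma 1.** *For each stopping rule there are Borel maps $q_i:\mathbb R\to[0,1]$, not depending on $\mu$, such that, for all $\mu$ and all Borel $h\ge0$,*
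$$\mathbb E_\mu\big[h(Z_{m_i})1_{\{N=m_i\}}\big]=\mathbb E\big[h(\xi)\,q_i(\mu+s_i\xi)\big].\tag{3}$$
*In particular, $Z_N$ has density $r_\mu\phi$ under $\mathbb P_\mu$, where*
$$r_\mu(z)=\sum_{i=1}^{L+1}q_i(\mu+s_iz)\le L+1.\tag{4}$$

*Proof.* The residuals $R_k=X_k-\widehat\mu_{m_i}$, $k\le m_i$, are independent of $\widehat\mu_{m_i}=\mu+s_iZ_{m_i}$, and their joint law is free of $\mu$. Take $q_i(y)=\mathbb E[\tau_i(y+R_1,\ldots,y+R_{m_i},U)]$. ∎

We have $1-D_N(\mu)=\mathbb E[\min(r_\mu(\xi),1)]$. The $\chi^2$ and Kullback–Leibler divergences are
$$\chi_N^2(\mu)=\mathbb E[r_\mu(\xi)^2]-1,\qquad H_N(\mu)=\mathbb E_\mu[\log r_\mu(Z_N)].$$
Jensen's inequality, applied to $r_\mu(Z_N)^{-1/2}$ and to $r_\mu(Z_N)$, gives
$$\mathbb E\big[\sqrt{r_\mu(\xi)}\big]^{-2}\le e^{H_N(\mu)}\le1+\chi_N^2(\mu).\tag{5}$$

We will use two Markov structures. Forward in time, $Z_{m_1},\ldots,Z_{m_{L+1}}$ is a Markov chain with standard normal marginals. Its $i$th transition operator is $M_\rho$ with $\rho=\sqrt{m_i/m_{i+1}}$, where
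$$M_\rho h(z)=\mathbb E\big[h\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)\big].$$
These operators are reversible with respect to $N(0,1)$, and $M_\rho=M_{\sqrt\rho}^2$.

Backward in time, the sample means have independent increments. Indeed, $\operatorname{Cov}(\widehat\mu_{m_i},\widehat\mu_{m_j})=\min(s_i^2,s_j^2)$. Hence $\widehat\mu_{m_{L+1}}$ and the differences
$$\widehat\mu_{m_i}-\widehat\mu_{m_{i+1}}\sim N(0,s_i^2-s_{i+1}^2),\qquad i\le L,\tag{6}$$
are mutually independent.

The function $p-p^{L+1}$ attains its maximum $d_L$ over $[0,1]$ at $p_L=(L+1)^{-1/L}$. The next lemma produces rules that come close to this value.

**Lemma 2.** *Fix $L$ and $0<p<1$, and put $T=\mathbb Z+[0,p)$. Consider a sequence of trials in which the mean, the schedule and the rule may vary. Suppose that each trial comes with a normal vector $V=(V_1,\ldots,V_{L+1})$ and real numbers $a,\lambda$ such that, along the sequence,*

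- *(a) the smallest eigenvalue of $\operatorname{Cov}(V)$ tends to $\infty$,*
- *(b) $V_i-a-\lambda Z_{m_i}\to0$ in probability for each $i$,*
- *(c) with probability tending to $1$, the trial stops at the first $m_i$ with $V_i\notin T$, or at $m_{L+1}$ if there is none.*

*Then the sets $A=\{z:a+\lambda z\in T\}$ satisfy $\mathbb P[\xi\in A]\to p$ and $\mathbb P_\mu[Z_N\in A]\to p^{L+1}$. In particular, $\liminf D_N(\mu)\ge d_L$ if $p=p_L$.*

*Proof.* By (a), the characteristic function of $V$ tends to $0$ at every nonzero point of $2\pi\mathbb Z^{L+1}$. So $V$ modulo $\mathbb Z^{L+1}$ converges weakly to the uniform law on the torus. Modulo $1$, the boundary of $T$ consists of two points. Therefore $\mathbb P_\mu[V_1\in T]\to p$ and $\mathbb P_\mu[V\in T^{L+1}]\to p^{L+1}$. For the same reason, (b) shows that the events $\{V_i\in T\}$ and $\{Z_{m_i}\in A\}$ differ by a set of vanishing probability.

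The first limit now follows because $Z_{m_1}$ has the law of $\xi$. The second follows because, under the rule in (c), the coordinate of $V$ at which the trial ends lies in $T$ exactly when all coordinates do. ∎

## 3. Two fundamental inequalities

We first prove (2) in a general form. It covers every stationary reversible Markov process in continuous time, observed at arbitrary times.

**Theorem 3.** *Let $Q_1,\ldots,Q_L$ be Markov kernels that are reversible with respect to a probability measure $\pi$. Let $Y_1,\ldots,Y_{L+1}$ be a Markov chain with initial law $\pi$ and $i$th transition kernel $Q_i^2$. Then, for each measurable $f$ with values in $[0,1]$,*
$$\mathbb E\Big[\prod_{i=1}^{L+1}f(Y_i)\Big]\ge\pi(f)^{L+1}.$$
*In particular, (2) holds.*

*Proof.* By bounded convergence we may assume that $f$ is bounded away from $0$, so that all logarithms below are bounded. Put $p=\pi(f)$, $g_1=1$ and $g_{i+1}=Q_i^2(fg_i)$. Reversibility and induction give
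$$\mathbb E\Big[h(Y_i)\prod_{j<i}f(Y_j)\Big]=\pi(hg_i)$$
for bounded measurable $h$. We must therefore bound $\pi(fg_{L+1})$ from below.

Fix $i$, and write $Q=Q_i$ and $u=Qf$. By Jensen's inequality and reversibility,
$$\pi(f\log g_{i+1})\ge\pi\big(f\,Q[\log Q(fg_i)]\big)=\pi\big(u\log Q(fg_i)\big).$$
Jensen's inequality for the probability measure $f(y)Q(x,dy)/u(x)$ gives
$$\log Q(fg_i)\ge\log u+\frac{Q(f\log g_i)}{u}.$$
Since $\pi$ is invariant under $Q$, it follows that
$$\pi(f\log g_{i+1})\ge\pi(u\log u)+\pi(f\log g_i)\ge p\log p+\pi(f\log g_i).$$
The last step uses $\pi(u)=p$ and the convexity of $x\log x$.

Summing over $i$ yields $\pi(f\log g_{L+1})\ge Lp\log p$. Finally, Jensen's inequality for the probability measure $f\,d\pi/p$ gives
$$\pi(fg_{L+1})\ge p\exp\big(\pi(f\log g_{L+1})/p\big)\ge p^{L+1}.$$
For (2), take $f=1_A$ and $Q_i=M_{(m_i/m_{i+1})^{1/4}}$. ∎

The second inequality controls the average of $\chi_N^2(\mu)$ over $\mu$. For $i<j$ and $0<\varepsilon<1$, put
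$$\varepsilon_{ij}=1-\sqrt{\frac{m_i}{m_j}},\qquad\Lambda_\varepsilon(z)=\frac{\phi(z/\varepsilon)}{\varepsilon\,\phi(z)}.$$
Note that $\mathbb E[\Lambda_\varepsilon(\xi)]=1$ and $\Lambda_\varepsilon\le1/\varepsilon$. Define
$$\kappa=\max_{2\le j\le L+1}\mathbb E_\mu\Big[\max_{i<j}\Lambda_{\varepsilon_{ij}}(Z_{m_i})\Big].$$
This number depends only on the ratios of the $m_i$.

We call a bounded interval $I$ *long* if its length satisfies
$$|I|\ge8\sigma\sqrt{\log(L+1)/m_1}.$$
In the regime of [BIM20], every fixed interval of positive length is long once $n$ is large.

**Theorem 4.** *For every stopping rule and every long interval $I$,*
$$\frac1{|I|}\int_I\big(1+\chi_N^2(\mu)\big)\,d\mu\le4+6\kappa,\qquad\frac1{|I|}\int_I\big(1-D_N(\mu)\big)\,d\mu\ge\frac1{5+6\kappa}.$$

*Proof.* Put $R=2\sqrt{\log(L+1)}$, so that $\mathbb P[|\xi|>R]\le(L+1)^{-2}\le1/4$. Let $I_1$ and $I_2$ be obtained by extending $I$ on both sides by $Rs_1$ and $2Rs_1$ respectively. Then $|I_2|\le2|I|$.

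If $|z|\le R$, then $I_2+s_jz\supset I_1$ for every $j$. Integrating the identity $\mathbb E[r_\mu(\xi)]=1$ over $\mu\in I_2$ therefore gives
$$\sum_j\int_{I_1}q_j(y)\,dy\le\frac43|I_2|\le\frac83|I|.\tag{7}$$

Next fix $j$ and $y$. Since $s_i-s_j=\varepsilon_{ij}s_i$, a change of variables followed by (3), with true mean $y$, shows that
$$\mathbb E\big[q_i(y+(s_i-s_j)\xi)\big]=\mathbb E\big[\Lambda_{\varepsilon_{ij}}(\xi)\,q_i(y+s_i\xi)\big]=\mathbb E_y\big[\Lambda_{\varepsilon_{ij}}(Z_{m_i})1_{\{N=m_i\}}\big]$$
for $i<j$. The events $\{N=m_i\}$ are disjoint, so
$$\sum_{i<j}\mathbb E\big[q_i(y+(s_i-s_j)\xi)\big]\le\kappa.\tag{8}$$

By (4) and $q_j^2\le q_j$,
$$r_\mu(z)^2\le\sum_jq_j(\mu+s_jz)\Big(1+2\sum_{i<j}q_i(\mu+s_iz)\Big).$$
Multiply by $\phi(z)$ and integrate over $\mu\in I$ and $|z|\le R$. In the $j$th term substitute $y=\mu+s_jz$, which lies in $I_1$. By (8) and (7),
$$\int_I\mathbb E\big[r_\mu(\xi)^21_{\{|\xi|\le R\}}\big]\,d\mu\le(1+2\kappa)\sum_j\int_{I_1}q_j(y)\,dy\le\frac83(1+2\kappa)|I|.$$
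The event $|\xi|>R$ contributes at most $|I|$, because $r_\mu\le L+1$. This proves the first inequality.

For the second, let $\langle\cdot\rangle$ denote the average over $\xi$ and a uniform $\mu\in I$, and write $r=r_\mu(\xi)$. By the Cauchy–Schwarz inequality,
$$1=\langle r\rangle^2\le\Big\langle\frac r{1+r}\Big\rangle\langle r+r^2\rangle\le\langle\min(r,1)\rangle\,(5+6\kappa).\qquad∎$$

It remains to estimate $\kappa$.

**Lemma 5.** *For every $\delta>0$,*
$$\kappa\le\max_j\#\{i<j:\varepsilon_{ij}<\delta\}+\frac{12}{\sqrt\delta}+8.$$

*Proof.* Fix $j$ and write $\varepsilon_i=\varepsilon_{ij}$. We may represent $Z_{m_i}=W(t_i)/\sqrt{t_i}$, where $W$ is a standard Brownian motion and $t_i=m_i/m_j=(1-\varepsilon_i)^2$. Then
$$\Lambda_{\varepsilon_i}(Z_{m_i})=\frac1{\varepsilon_i}\exp\Big(-\frac{1+\varepsilon_i}{1-\varepsilon_i}\cdot\frac{W(t_i)^2}{2\varepsilon_i^2}\Big)\le\frac1{\varepsilon_i}\exp\Big(-\frac{W(t_i)^2}{2\varepsilon_i^2}\Big).\tag{9}$$

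Each index with $\varepsilon_i<\delta$ contributes at most $1$ to the expected maximum. All indices with $\varepsilon_i>1/8$ together contribute at most $8$. The remaining indices are covered by the classes $\{i:a\le\varepsilon_i<4a\}$, where $a=4^l\delta\le1/8$ and $l=0,1,\ldots$

Consider one class. Its times $t_i$ lie in $[t_0,t_0+6a]$, where $t_0=(1-4a)^2\ge1/4$. Let $J$ be the range of $W(t_0)-W(t)$ over this time interval. Then $J$ is an interval independent of $W(t_0)$, and the reflection principle gives $\mathbb E|J|=2\sqrt{12a/\pi}$. By (9), the maximum over the class is at most
$$\frac1a\exp\Big(-\frac{\operatorname{dist}(W(t_0),J)^2}{32a^2}\Big).$$
The density of $W(t_0)$ is at most $2/\sqrt{2\pi}$. So the expectation of this expression is at most
$$\frac{2}{a\sqrt{2\pi}}\big(\mathbb E|J|+4a\sqrt{2\pi}\big)=\frac{4\sqrt6}{\pi\sqrt a}+8\le\frac6{\sqrt a}.$$
The sum over the classes is at most $12/\sqrt\delta$. ∎

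## 4. Stopping at round numbers

In this section $m_i=in$. We stop the trial when the sample mean is close to a point of a fixed lattice. The rule makes no reference to $\mu$, yet for every $\mu$ it confines $Z_N$ to a small set.

Write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

**Lemma 6.** *Let $k\ge2$. Consider a walk with an arbitrary starting point and independent centered normal steps, each of variance at least $1/k$. With probability at least $1/12$, it lies in $S=\{x:\|x\|\le1/k\}$ after at least one of its first $k$ steps.*

*Proof.* By its Fourier series, the density modulo $1$ of a normal variable with variance $v$ differs from $1$ by at most
$$2\sum_{l\ge1}e^{-2\pi^2l^2v}\le(2\pi v)^{-1/2}.$$
So the probability of being in $S$ after $l$ steps differs from $2/k$ by at most $(2/k)\sqrt{k/(2\pi l)}$.

Since $\sum_{l\le k}l^{-1/2}\le2\sqrt k$ and $4/\sqrt{2\pi}<1.6$, the expected number of visits in $k$ steps lies between $0.4$ and $3.6$. By the Markov property, the upper bound also applies to the visits that follow the first one. The probability of at least one visit is therefore at least $0.4/(1+3.6)>1/12$. ∎

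Take integers $k\ge2$ and $b\ge1$ with $kb\le L/2$, and put
$$i_0=L+1-kb,\qquad\Delta=\frac{\sigma\sqrt{k/n}}{L+1}.$$
Let $N_{k,b}$ be the first $m_i$ with $i_0\le i\le L$ and $\|\widehat\mu_{m_i}/\Delta\|\le1/k$, or $m_{L+1}$ if there is none.

**Proposition 7.** *Let $N=N_{k,b}$. For every $\mu$ there are Borel sets $A_1\subset\cdots\subset A_b$ such that, for $1\le j\le b$,*
$$\mathbb P_\mu[Z_N\notin A_j]\le e^{-j/12},\qquad\mathbb P[\xi\in A_j]\le13\Big(\frac1k+j\sqrt{\frac kL}\Big).$$

*Proof.* Divide $i_0,\ldots,L$ into $b$ consecutive blocks of $k$ indices. By (6), the sequence $\widehat\mu_{m_i}/\Delta$, read backward, has independent centered normal steps with variances
$$\frac{(L+1)^2}{k\,i(i+1)}\ge\frac1k.$$
By Lemma 6, each block contains a visit to $S$ with conditional probability at least $1/12$, given the sample means at all later analyses. So the trial stops within the first $j$ blocks, except with probability at most $(11/12)^j\le e^{-j/12}$.

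Put $\lambda_i=s_i/\Delta=(L+1)/\sqrt{ki}$ and $\lambda=\lambda_{i_0}\ge1$. Since $i_0\ge(L+1)/2$, every $i$ in the first $j$ blocks satisfies
$$0\le\lambda-\lambda_i\le\frac{L+1}{\sqrt k}\cdot\frac{jk}{2i_0^{3/2}}\le j\sqrt{\frac{2k}L}.$$
If the trial stops at such an index, then $\|\mu/\Delta+\lambda_iZ_N\|\le1/k$. Hence $Z_N$ belongs to
$$A_j=\Big\{z:\|\mu/\Delta+\lambda z\|\le\frac1k+j\sqrt{\frac{2k}L}\,|z|\Big\}.$$
This proves the first inequality.

An interval of length $1$ is covered by $\lceil\lambda\rceil\le2\lambda$ periods of the map $z\mapsto\|\mu/\Delta+\lambda z\|$. The part of the interval on which this map is at most $\eta$ thus has measure at most $4\eta$. We apply this to the two intervals on which $l-1\le|z|<l$, for each $l\ge1$, and find
$$\mathbb P[\xi\in A_j]\le8\sum_{l\ge1}\phi(l-1)\Big(\frac1k+lj\sqrt{\frac{2k}L}\Big).$$
Since $\sum_{l\ge1}l\,\phi(l-1)<1.07$, the second inequality follows. ∎

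## 5. The main results

We begin with a given value of the mean.

**Theorem 8.** *Fix any schedule and any $\mu$. For every stopping rule and every Borel set $A$, with $p=\mathbb P[\xi\in A]$,*
$$p^{L+1}\le\mathbb P_\mu[Z_N\in A]\le1-(1-p)^{L+1}.\tag{10}$$
*Moreover,*
$$\sup_ND_N(\mu)=\frac{L}{(L+1)^{1+1/L}}.$$
*For $\mu=0$, the supremum is unchanged if only rules of the form (1), with $\gamma=1/2$ and $\psi$ an indicator function, are allowed.*

Thus $d_L$ is the exact size of the worst failure in the case that [BIM20] has to exclude. We now turn to all values of the mean at once.

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following holds for all $L\ge2$ and $n\ge1$, with $m_i=in$.*

*(a) For every stopping rule and every long interval $I$,*
$$\frac1{|I|}\int_I\big(1+\chi_N^2(\mu)\big)\,d\mu\le160\,L^{1/3},\qquad\frac1{|I|}\int_I\big(1-D_N(\mu)\big)\,d\mu\ge\frac1{160\,L^{1/3}}.$$

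*(b) There is a stopping rule such that, for every $\mu\in\mathbb R$,*
$$1+\chi_N^2(\mu)\ge e^{H_N(\mu)}\ge c\,L^{1/3}.$$

*(c) There is a stopping rule such that, for every $\mu\in\mathbb R$,*
$$1-D_N(\mu)\le C\,\frac{(\log L)^{2/3}}{L^{1/3}}.$$

*In particular, as $L\to\infty$,*
$$\sup_N\inf_\mu\chi_N^2(\mu)\asymp L^{1/3},\qquad\sup_N\inf_\mu H_N(\mu)=\tfrac13\log L+O(1),\qquad1-D^*=L^{-1/3+o(1)}.$$

**Remark 10.** At a given $\mu$, the supremum of $1+\chi_N^2(\mu)$ has order $L$. It is at most $L+1$ by (4). Conversely, the proof below yields sets with $\mathbb P[\xi\in A]\to1/(L+1)$ and $\lim\mathbb P_\mu[Z_N\in A]\ge1-1/e$, and the Cauchy–Schwarz inequality gives $1+\chi_N^2(\mu)\ge\mathbb P_\mu[Z_N\in A]^2/\mathbb P[\xi\in A]$. In this sense, $L$ equally spaced analyses count as only $L^{1/3}$ when the rule cannot be tailored to $\mu$.

**Remark 11.** For $n=1$, Theorem 9 concerns all stopping times bounded by $L+1$. It therefore includes fully sequential trials.

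*Proof of Theorem 8.* If all $Z_{m_i}$ lie in $A$, then so does $Z_N$. The lower bound in (10) thus follows from (2), and the upper bound follows by passing to the complement. Hence $D_N(\mu)\le\max_p(p-p^{L+1})=d_L$.

For the converse, fix $0<p<1$ and put $V_i=\lambda Z_{m_i}$. Stop at the first $m_i$ with $V_i\notin T=\mathbb Z+[0,p)$, or at $m_{L+1}$ if there is none. The covariance matrix of the $Z_{m_i}$ is nonsingular, so Lemma 2 applies with $a=0$ as $\lambda\to\infty$. It shows that the lower bound in (10) is approached, and by complementation so is the upper bound. For $p=p_L$ we obtain $D_N(\mu)\to d_L$.

If $\mu=0$, this rule is (1) with $\gamma=1/2$ and $\psi(x)=1-1_T(\lambda x/\sigma)$. ∎

*Proof of Theorem 9.* (a) We have $\varepsilon_{ij}=1-\sqrt{i/j}\ge(j-i)/(2j)$. So, for each $j$, at most $2(L+1)\delta$ indices $i<j$ satisfy $\varepsilon_{ij}<\delta$. Lemma 5 with $\delta=(L+1)^{-2/3}$ gives
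$$\kappa\le14(L+1)^{1/3}+8.$$
Thus $5+6\kappa\le160L^{1/3}$, and Theorem 4 applies.

In (b) and (c) we may assume that $L$ is large, since $H_N\ge0$ and $D_N\ge0$ allow finitely many values of $L$ to be absorbed in the constants. Put $b=\lceil4\log L\rceil$, so that $e^{-b/12}\le L^{-1/3}$. For large $L$, both choices of $k$ below satisfy $k\ge2$ and $kb\le L/2$.

(b) Take $N=N_{k,b}$ with $k=\lfloor L^{1/3}\rfloor$, and fix $\mu$. The sets of Proposition 7 satisfy $\mathbb P[\xi\in A_j]\le39jL^{-1/3}$. Put $A_0=\emptyset$, $A_{b+1}=\mathbb R$ and $B_j=A_j\setminus A_{j-1}$. By the Cauchy–Schwarz inequality on each $B_j$,
$$\mathbb E\big[\sqrt{r_\mu(\xi)}\big]\le\sum_{j=1}^{b+1}\sqrt{\mathbb P_\mu[Z_N\in B_j]\,\mathbb P[\xi\in B_j]}\le L^{-1/6}\Big(1+\sum_{j\ge1}\sqrt{39j\,e^{-(j-1)/12}}\Big).$$
The series converges, so (5) gives the claim.

(c) Take $N=N_{k,b}$ with $k=\lfloor(L/b^2)^{1/3}\rfloor$. By Proposition 7, for every $\mu$,
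$$1-D_N(\mu)\le\mathbb P_\mu[Z_N\notin A_b]+\mathbb P[\xi\in A_b]\le L^{-1/3}+39\,b^{2/3}L^{-1/3}.$$

The final assertions follow from (a), (b), (c) and (5). ∎

Inequality (10) gives a coverage guarantee for naive confidence sets of any shape. Suppose that a fixed sample procedure retains $\mu$ when the standardized mean lies in a Borel set $A_\mu$ of normal probability $1-\alpha$. After any trial with $L$ interim analyses, its coverage is at least $(1-\alpha)^{L+1}$.

It also shows that optional stopping can always be imitated by selective reporting among independent trials.

**Corollary 12.** *For every $\mu$ and every stopping rule, there are independent standard normal variables $\xi_1,\ldots,\xi_{L+1}$ and a random variable $\zeta$ with the law of $Z_N$ such that $\zeta\in\{\xi_1,\ldots,\xi_{L+1}\}$ almost surely.*

*Proof.* We use the following theorem of Artstein [A83]. Let $\Xi$ be a random nonempty compact subset of $\mathbb R$, and let $\nu$ be a probability law with $\nu(A)\le\mathbb P[\Xi\cap A\ne\emptyset]$ for all Borel $A$. Then a copy of $\Xi$ can be coupled with a variable of law $\nu$ that belongs to it almost surely.

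For $\Xi=\{\xi_1,\ldots,\xi_{L+1}\}$, the hypothesis is the upper bound in (10). Listing the points of the copy in uniformly random order recovers independent standard normal variables. ∎

## 6. Some examples

The first two examples show that the cube root law cannot be extended to all schedules. In this section, $T=\mathbb Z+[0,p_L)$.

**Example 13.** Let $m_i=n+i$ and $V_i=\omega\widehat\mu_{m_i}$, where $\omega=n^{5/4}/\sigma$. Stop at the first $m_i$ with $V_i\notin T$, or at $m_{L+1}$ if there is none. This rule does not involve $\mu$.

By (6), $V$ is a fixed invertible linear image of independent normal variables with variances at least $n^{5/2}/(n+L+1)^2$. So condition (a) of Lemma 2 holds as $n\to\infty$. With $a=\omega\mu$ and $\lambda=\omega s_1$,
$$|V_i-a-\lambda Z_{m_i}|=\omega(s_1-s_i)|Z_{m_i}|\le Ln^{-1/4}|Z_{m_i}|,$$
so condition (b) holds as well. The lemma applies along every sequence of means. Together with Theorem 8, this gives
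$$\inf_\mu D_N(\mu)\to d_L\quad\text{as }n\to\infty,$$
which is assertion (A).

**Example 14.** Suppose that $m_{i+1}\ge\theta m_i$ for all $i$, where $\theta>1$. Then $\varepsilon_{ij}\ge1-\theta^{-1/2}$, so $\kappa\le(1-\theta^{-1/2})^{-1}$. The bounds of Theorem 4 are then independent of $L$.

For $\theta=2$, every stopping rule and every long interval satisfy
$$\frac1{|I|}\int_I\big(1-D_N(\mu)\big)\,d\mu\ge\frac1{26},$$
which gives assertion (C). At a given $\mu$, the distance can still be brought arbitrarily close to $d_L$.

The last example shows that, without the conditions on $\psi$, the theorem of [BIM20] can fail by the full amount $d_L$ at every nonzero mean.

**Example 15.** Consider (1) with $m_i=k_in$ and $\gamma=0$. Put $c_l=(-2k_{L+1})^l$. From some $l$ onward, the intervals
$$J_{i,l}=\{x:|x-k_ic_l|\le|c_l|^{2/3}\},\qquad1\le i\le L+1,$$
are pairwise disjoint. For these $l$, define
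$$v_{i,l}(x)=\frac{x-k_ic_l}{\sqrt{k_i}\,|c_l|^{1/4}}.$$
Put $\psi=1-1_T\circ v_{i,l}$ on $J_{i,l}$, and $\psi=0$ elsewhere.

Fix $\mu\ne0$. Let $l\to\infty$ through the values with $c_l/\mu>0$, and take $n=\lfloor c_l/\mu\rfloor$. Then $K_{m_i}-k_ic_l$ is of order $|c_l|^{1/2}$ in probability, so $K_{m_i}\in J_{i,l}$ with probability tending to $1$. Furthermore,
$$V_i:=v_{i,l}(K_{m_i})=\lambda Z_{m_i}+\frac{\sqrt{k_i}\,(n\mu-c_l)}{|c_l|^{1/4}},\qquad\lambda=\frac{\sigma\sqrt n}{|c_l|^{1/4}}\to\infty,$$
and $|n\mu-c_l|\le|\mu|$. So Lemma 2 applies with $a=0$. For this single map $\psi$ we conclude that
$$\limsup_{n\to\infty}D_N(\mu)=d_L\quad\text{for every }\mu\ne0.$$
This is consistent with Theorem 9, because the bad values of $n$ depend on $\mu$.

## 7. Concluding remarks

We have measured the largest effect that a stopping rule can have on the law of the standardized sample mean. At a given mean, its size in total variation is exactly $L/(L+1)^{1+1/L}$. The upper bound comes from Theorem 3, which compares the analyses with independent trials. The lower bound comes from rapidly oscillating stopping regions, which make the analyses nearly independent however they are timed.

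A rule that has to act at every mean is more limited, and for equal groups the number of analyses enters through its cube root. The extremal rules are not proposed for practical use. They show that the bounds cannot be improved, beyond the constants and logarithm in Theorem 9, without restricting the stopping regions.

One gap remains. For equal groups we have found the exact order of the $\chi^2$ divergence, and the Kullback–Leibler divergence up to an additive constant, but our two bounds on $1-D^*$ differ by a factor of order $(\log L)^{2/3}$. We have not determined whether this factor is needed.

## References

[A83] Artstein, Z. Distributions of random sets and random selections. *Israel J. Math.* 46 (1983), 313–324.

[BIM18] Berckmoes, B.; Ivanova, A.; Molenberghs, G. On the sample mean after a group sequential trial. *Comput. Statist. Data Anal.* 125 (2018), 104–118. arXiv:1706.01291.

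[BIM20] Berckmoes, B.; Ivanova, A.; Molenberghs, G. On asymptotic normality in estimation after a group sequential trial. *Sequential Anal.* 39 (2020), 443–466. arXiv:1805.03825.

[BM16] Berckmoes, B.; Molenberghs, G. On the asymptotic normality and the construction of confidence intervals for estimators after sampling with probabilistic and deterministic stopping rules. arXiv:1608.02801.

[BR65] Blakley, G. R.; Roy, P. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc.* 16 (1965), 1244–1245.

[HHM18] Hązła, J.; Holenstein, T.; Mossel, E. Product space models of correlation: between noise stability and additive combinatorics. *Discrete Analysis* (2018). arXiv:1509.06191.

[K68] Kaufman, R. On Hausdorff dimension of projections. *Mathematika* 15 (1968), 153–155.

[LS11] Li, J. L. X.; Szegedy, B. On the logarithmic calculus and Sidorenko's conjecture. arXiv:1107.1153.

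[MOR06] Mossel, E.; O'Donnell, R.; Regev, O.; Steif, J.; Sudakov, B. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.* 154 (2006), 299–336.

[MS59] Mulholland, H. P.; Smith, C. A. B. An inequality arising in genetical theory. *Amer. Math. Monthly* 66 (1959), 673–683.

[S62] Slepian, D. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41 (1962), 463–501.

[Š67] Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62 (1967), 626–633.

[Š73] Šidák, Z. A chain of inequalities for some types of multivariate distributions, with nine special cases. *Apl. Mat.* 18 (1973), 110–118.

[W86] Woodroofe, M. Very weak expansions for sequential confidence levels. *Ann. Statist.* 14 (1986), 1049–1067.
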